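# Smoothing Accelerates Decentralized Non-Convex Learning with Linearly Coupled Constraints: Tight Complexity of Proximal Dual Consensus for Every Smoothing Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal dual consensus (PDC) algorithm of Zhang, Ge, Chang and Luo solves non-convex problems with linearly coupled constraints over a multi-agent network. Its theory needs a small smoothing step size $\beta$, yet in experiments it also works with $\beta=1$, which switches smoothing off. We ask what smoothing is for. Let the costs be $\gamma$-smooth and $\ell$-weakly convex with initial gap $\Delta$, and let $\kappa$ and $\chi$ be the condition numbers of the constraints and the graph. For every connected graph and every $\beta\in(0,1]$, we show that PDC with the best constant parameters takes

$$\Theta\Big(\big(\ell/\beta+\sqrt{\ell\gamma\kappa\chi}+\beta\ell\kappa\chi\big)\,\Delta/\epsilon\Big)$$

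rounds in the worst case to reach an $\epsilon$-KKT solution, for small $\epsilon$. Thus smoothing is unnecessary for convergence, but it gives a quadratic speedup in the condition numbers. With a suitable $\beta$, the unmodified single-loop algorithm is optimal among span methods in all the parameters, with no logarithmic loss.

## 1 Introduction

In many distributed learning and control systems, the agents hold private variables that interact only through shared linear relations. This leads to the problem

$$\textsf{(P)}\qquad \min_{x_1,\dots,x_N\in\mathbb R^n}\ f(x)=\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^N B_ix_i=q,$$

where $B_i\in\mathbb R^{M\times n}$ and the $f_i$ are smooth but possibly non-convex. Agent $i$ knows $f_i$, $B_i$ and $q$, and talks only to its neighbors.

Zhang, Ge, Chang and Luo [1] proposed the PDC algorithm for (P). Each iteration applies one dual consensus step [3] to a convexified problem centered at a point $z$. It then moves the center by the smoothing step $z\leftarrow z+\beta(x-z)$ of [2]. In the analysis of [1], a small $\beta$ is a safeguard against oscillation. In its experiments, $\beta=1$ works well. This leaves open whether smoothing is needed, and whether it costs or saves iterations.

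### 1.1 Related Works

The rate in [1] is $O(1/\epsilon)$, with a constant of high degree in several Hoffman constants. For the centralized smoothed method [2], the bound reported in [6] is quadratic in the ratio of the extreme singular values of the constraint matrix. Centralized proximal methods can converge without smoothing under linear equality constraints [4].

Optimal or nearly optimal dependence on conditioning has been obtained with inner loops. Sun and Hong [5] treat non-convex consensus, and Liu, Lin and Xu [6] treat centralized affine constraints. For strongly convex (P), Yarmoshik et al. [7] attain the optimal rate with Nesterov acceleration and two nested Chebyshev iterations.

In minimax optimization, smoothing is known to improve the dependence on the condition number [8]. Tight analyses of smoothed methods and optimal single-loop methods have also appeared there [9, 10]. These works do not cover PDC or its dependence on the network.

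### 1.2 Contributions

We show that the complexity of PDC is governed by

$$\Lambda(\beta)=\frac{\ell}{\beta}+\sqrt{\ell\gamma\kappa\chi}+\beta\ell\kappa\chi. \tag{1}$$

- For every $\beta\in(0,1]$, PDC attains $O(\Lambda(\beta)\Delta/\epsilon)$ rounds for small $\epsilon$, with no rank condition (Theorem 1).
- On every graph, no convergent choice of the other parameters does better in the worst case (Theorem 2).
- The best value, of order $\sqrt{\ell\gamma\kappa\chi}$, is optimal among span methods, even those that solve local subproblems exactly (Theorem 3).
- The inexact PDC algorithm, with one gradient per round, attains $O(\gamma\sqrt{\kappa\chi}\,\Delta/\epsilon)$ (Theorem 4).

In particular, the optimal scheme requested in the conclusion of [1] can be PDC itself.

The main new tool is a *dynamic error bound* (Lemma 1). It controls the errors summed along a trajectory and replaces the pointwise Hoffman bounds of [1]. We combine it with passivity and averaging arguments in the style of the Popov and Zames–Falb multipliers of control theory [11, 12]. The instance for Theorem 3 adapts the chain of [13] and the splittings of [5, 7].

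**Synopsis:** Section 2 gives two examples, Section 3 states the results, and Section 4 proves Theorem 1. Section 5 concludes. The other proofs are in the appendices.

**Notation:** $\|a\|_G^2=a^\top Ga$, and $\sigma_{\min}$ is the smallest nonzero singular value. For a sequence, $\delta a^r=a^r-a^{r-1}$. The letter $C$ denotes absolute constants that may change from line to line.

## 2 Application Examples

**Example 1 (Vertical learning).** With features split among the agents, risk minimization reads

$$\min\ \Psi(w_0)+\sum_iR_i(w_i)\quad\text{s.t.}\quad\sum_iB_iw_i-w_0=0.$$

The zero vector is a feasible start. In the logistic regression experiment of [1], only the regularizer is non-convex, and $\gamma/\ell=100$. By (1), the best order is attained throughout the window

$$\sqrt{\ell/(\gamma\kappa\chi)}\le\beta\le\sqrt{\gamma/(\ell\kappa\chi)},$$

whose endpoints have ratio $\gamma/\ell$. This is consistent with the weak sensitivity to $\beta$ observed there.

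**Example 2 (Resource allocation on a cycle).** For $B_i=I$ on a cycle, the definitions below give $\kappa=1$ and $\chi=\Theta(N^2)$. If $\ell=\gamma$, PDC can be tuned to take $O(N\gamma\Delta/\epsilon)$ rounds with $\beta=1/N$. With $\beta=1$, the worst case over data with $\kappa=1$ is $\Theta(N^2\gamma\Delta/\epsilon)$.

## 3 The PDC Algorithm and Its Complexity

### 3.1 Network Model and Assumptions

Let $d_i$ be the degree of agent $i$, and let $V=\sum_id_i$. Let $D$, $L^-$ and $L^+=2D-L^-$ be the degree matrix, Laplacian and signless Laplacian, acting blockwise on $(\mathbb R^M)^N$. Put

$$\mathcal L=D^{-1/2}L^-D^{-1/2},\qquad B=[B_1,\dots,B_N],\qquad B_{\rm d}=\mathrm{diag}(B_1,\dots,B_N).$$

**Assumption 1.** The graph is connected, $N\ge2$, $B\neq0$, and $\mathcal F=\{x:Bx=q\}$ is nonempty.

**Assumption 2.** Each $\nabla f_i$ is $\gamma$-Lipschitz and each $f_i+\frac\ell2\|\cdot\|^2$ is convex, where $0<\ell\le\gamma$. Moreover, $\underline f=\inf f>-\infty$.

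In the notation of [1], $\gamma=\gamma^+$ and $\ell=-\gamma^-$. Define

$$\chi=\frac1{\sigma_{\min}(\mathcal L)}\ge\frac12,\qquad b=\max_i\frac{\|B_i\|}{\sqrt{d_i}},\qquad \sigma=\frac{\sigma_{\min}(B)}{\sqrt V},\qquad \kappa=\frac{b^2}{\sigma^2}\ge1.$$

On regular graphs, $\kappa$ is the constraint condition number of [7]. Let $\Pi$ be the orthogonal projector onto $\ker B$.

**Definition 1.** A point $x$ is an *$\epsilon$-KKT solution* if

$$\mathcal R(x):=\|\Pi\nabla f(x)\|^2+\ell\gamma\,\mathrm{dist}^2(x,\mathcal F)\le\epsilon .$$

The first term equals $\min_y\|\nabla f(x)+B^\top y\|^2$. This notion does not depend on the scaling of the constraint. It implies the one in [1] when the constraint is scaled so that $\|B\|^2\le\ell\gamma$.

### 3.2 The Algorithm

PDC has parameters $p>\ell$, $\alpha,\rho>0$ and $\beta\in(0,1]$. For $r\ge1$ it performs the following updates, which use one communication round:

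$$\begin{aligned}
s^r&=s^{r-1}+\alpha L^-y^{r-1},\qquad t_i^r=q/N+s_i^r-\rho(L^+y^{r-1})_i,\\
x_i^r&=\arg\min_{x_i}\Big\{f_i(x_i)+\frac p2\|x_i-z_i^{r-1}\|^2+\frac{\|B_ix_i-t_i^r\|^2}{4\rho d_i}\Big\},\\
y_i^r&=(B_ix_i^r-t_i^r)/(2\rho d_i),\\
z^r&=z^{r-1}+\beta(x^r-z^{r-1}).
\end{aligned}\tag{2}$$

The initial points $x^0=z^0$ and $y^0$ are arbitrary, and $\sum_is_i^0=0$. In [1], $s^0=0$.

We say that the algorithm *starts at rest* if $x^0\in\mathcal F$, $y^0=0$ and $s_i^0=B_ix_i^0-q/N$. When $q=0$, the zero initialization is at rest.

### 3.3 Convergence Analysis

**Theorem 1.** *There is an absolute constant $A$ with the following property. Under Assumptions 1 and 2, take any $\beta\in(0,1]$, write $\Lambda=\Lambda(\beta)$, and set*

$$p=A^2\beta\Lambda,\qquad \alpha=\rho=\frac{2b^2\chi}{A\Lambda}. \tag{3}$$

*(a) From every initialization, $\sum_r\mathcal R(x^r)<\infty$. In particular, every limit point of $\{x^r\}$ is a KKT point.*

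*(b) If PDC starts at rest and $f(x^0)-\underline f\le\Delta$, then for some $T_0\le C(\Lambda/\ell)^2$,*

$$\sum_{r\ge T_0}\mathcal R(x^r)\le C\Lambda\Delta\qquad\text{and}\qquad\sum_{r\ge1}\mathcal R(x^r)\le C\frac\gamma\ell\Lambda\Delta .$$

Hence an $\epsilon$-KKT iterate appears within $T_0+C\Lambda\Delta/\epsilon$ rounds. The term $T_0$ is absorbed when $\epsilon\le\ell^2\Delta/\Lambda$, and it is not needed when $\ell=\Theta(\gamma)$. The choice $\alpha=\rho$ lies outside the range $\alpha\le\rho/5$ analyzed in [1].

For a given graph and constraint, call $(p,\alpha,\rho,\beta)$ *convergent* if $\mathcal R(x^r)\to0$ for all costs satisfying Assumption 2 and all $(z^0,y^0)$, with $s^0=0$.

**Theorem 2.** *For every connected graph with $N\ge2$, every $\kappa\ge1$ and all $0<\ell\le\gamma$, there is a constraint with $n=3$, $M=2$, $q=0$ and condition number $\kappa$ for which the following holds. Fix any convergent parameters and any $\Delta>0$. For all sufficiently small $\epsilon$, there are costs satisfying Assumption 2, with $f(0)-\underline f\le\Delta$, on which PDC started at zero has*

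$$\min\{\mathcal R(x^r),\mathcal R(z^r)\}>\epsilon\qquad\text{for all } r\le\frac{\Lambda(\beta)\Delta}{130\,\epsilon}.$$

To compare with other algorithms, we use a model like that of [7], with exact local solves allowed. In a *span method* for $q=0$, agent $i$ holds subspaces $X_i\subseteq\mathbb R^n$ and $Y_i\subseteq\mathbb R^M$, initially $\{0\}$. Between rounds it may repeatedly take $x\in X_i$ and $y\in Y_i$, add $B_ix$ to $Y_i$, and add any of the following to $X_i$:

$$\nabla f_i(x),\qquad B_i^\top y,\qquad \arg\min_{x'}\Big\{f_i(x')+\frac p2\|x'-x\|^2+a\|B_ix'-y\|^2\Big\}\quad(p>\ell,\ a\ge0).$$

In a round, each $Y_i$ is enlarged by the spaces $Y_j$ of the neighbors. The output lies in $\prod_iX_i$. PDC started at zero is a span method.

**Theorem 3.** *Let $0<\ell\le\gamma$ and $\Delta>0$, let $k,m\ge1$ be integers, and let $0<\epsilon\le\ell^{3/2}\gamma^{-1/2}\Delta/C$. There is an instance satisfying Assumptions 1 and 2, with $q=0$, $\kappa\le27k^2$, $\chi\le18m^2$ and $f(0)-\underline f\le\Delta$, on which every span method needs at least $km\sqrt{\ell\gamma}\,\Delta/(C\epsilon)$ rounds to output an $\epsilon$-KKT solution.*

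Theorems 2 and 3 are proved in Appendices A and B. Evaluating (1) gives the following consequence.

**Corollary 1.** *For small $\epsilon$, PDC with $\beta=(2\kappa\chi)^{-1/2}$ attains the optimal order $\sqrt{\ell\gamma\kappa\chi}\,\Delta/\epsilon$. With $\beta=1$, it can attain this order if and only if $\kappa\chi=O(\gamma/\ell)$.*

### 3.4 Inexact PDC Algorithm

The inexact algorithm IPDC of [1] replaces the minimization in (2) by one gradient step of size $\zeta$ from $x_i^{r-1}$.

**Theorem 4.** *Under Assumptions 1 and 2, let $\beta\in(0,1]$. Use (3) with both $\ell$ and $\gamma$ replaced by $4\gamma$, and set $1/\zeta=p+b^2/(2\rho)$. If IPDC starts at rest and $f(x^0)-\underline f\le\Delta$, then*

$$\sum_{r\ge1}\mathcal R(x^r)\le C\gamma\,(1/\beta+\beta\kappa\chi)\,\Delta.$$

The proof is in Appendix C. With $\beta=(2\kappa\chi)^{-1/2}$, this matches Theorem 3 for $\ell=\gamma$.

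## 4 Proof of Theorem 1

We first derive inequalities that use only the linear part of the algorithm. We then combine them with the curvature of $f$.

### 4.1 The Potential Function

Put

$$K=2\sqrt{\kappa\chi},\qquad c=\frac{\sigma^2}{2\rho},\qquad R=cK,\qquad \mu=\frac p\beta=A^2\Lambda,\qquad \eta=\frac{8\ell}{\mu}.$$

Then $RK=2b^2\chi/\rho=A\Lambda$. Fix a matrix $G$ with $0\preceq G\preceq RK\,I$. For PDC we take $G=0$; a nonzero $G$ is needed only in Appendix C. Define

$$\xi^r=x^r-z^{r-1},\quad g^r=B_{\rm d}^\top y^r+G\,\delta x^r,\quad v^r=p\xi^r+g^r,\quad e^r=x^r-\mathrm{proj}_{\mathcal F}(x^r).$$

The optimality condition in (2) says that $v^r=-\nabla f(x^r)$ for $r\ge1$.

Since $\alpha=\rho$ and $2D=L^-+L^+$, the $y$-update reads

$$B_{\rm d}x^r-\mathbf 1\otimes q/N=s^{r+1}+\rho L^+\delta y^r.$$

Differencing this equation, summing its blocks, and using the $z$-update give, respectively,

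$$B_{\rm d}\,\delta x^r=\rho\,(L^-y^r+L^+\delta^2y^r), \tag{4}$$

$$Be^r=2\rho\sum_id_i\,\delta y_i^r, \tag{5}$$

$$\delta x^r=\delta\xi^r+\beta\xi^{r-1}. \tag{6}$$

Equation (4) is a discrete wave equation on the graph. This is the source of the factor $\sqrt\chi$.

A *trajectory on $[S,T]$* is any triple of sequences $(x,y,\xi)$ satisfying (5) for $S\le r\le T$, and (4) and (6) for $S<r\le T$. Its $g$, $v$ and $e$ are defined as above. The iterates form a trajectory whenever $S\ge1$. For a start at rest, (4)–(6) hold for all integers $r$ if we put $(x^r,y^r,\xi^r)=(x^0,0,0)$ for $r\le0$.

Define

$$W^r=\frac\rho2\|y^r\|_{L^-}^2+\frac\rho2\|\delta y^r\|_{L^+}^2+\frac12\|\delta x^r\|_G^2,\qquad E^r=W^r+\frac{p\beta}2\|\xi^r\|^2 .$$

Let $W_\delta^r$ be $W^r$ evaluated on $(\delta x,\delta y)$, and let $Q^r=W_\delta^r+\frac p2\|\delta\xi^r\|^2$. Pair (4) with $\delta y^r$ and (6) with $p\,\delta\xi^r$. The identity $2\langle\delta a^r,a^r\rangle=\delta\|a^r\|^2+\|\delta a^r\|^2$ and $\beta\le1$ then give

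$$\langle\delta g^r,\delta x^r\rangle=\delta W^r+W_\delta^r,\qquad \langle\delta v^r,\delta x^r\rangle\ge\delta E^r+Q^r. \tag{7}$$

For $r\ge1$, the potential function is

$$\Phi^r=\phi^r+E^r/\eta,\qquad \phi^r=f(x^r)-\underline f .$$

It need not decrease at each step. We will bound it over whole intervals.

### 4.2 Dynamic Error Bounds

**Lemma 1.** *Every trajectory on $[S,T]$ satisfies $\|e^r\|^2\le2W^r/c$ and*

$$\sum_{r=S}^T\big(\|\Pi g^r\|^2+R^2\|e^r\|^2\big)\le CK^2\Big[RW^S+\sum_{r=S+1}^T\big(R^2\|\delta x^r\|^2+\|\delta g^r\|^2\big)\Big], \tag{8}$$

*where $C$ does not depend on $A$.*

**Proof:** *Step 1: pointwise bounds.* Let

$$y_{\rm c}=V^{-1}\sum_id_iy_i,\qquad u=D^{1/2}(y-\mathbf 1\otimes y_{\rm c}),\qquad h=B_{\rm d}^\top D^{-1/2}u+G\,\delta x.$$

Then $u\in\mathrm{range}\,\mathcal L$ and $g=B^\top y_{\rm c}+h$. By (5), $Be=2\rho V\delta y_{\rm c}$. Since $e\in\mathrm{range}\,B^\top$,

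$$\Pi g=\Pi h,\qquad \delta g-\delta h=\frac{B^\top Be}{2\rho V},\qquad \Big\|\frac{B^\top Be}{2\rho V}\Big\|\ge c\|e\|. \tag{9}$$

We also have

$$\|u\|^2\le\chi\|y\|_{L^-}^2,\qquad \|\delta y\|_{L^+}^2=2V\|\delta y_{\rm c}\|^2+\|\delta u\|^2_{2I-\mathcal L},\qquad \|D^{-1/2}B_{\rm d}\|=b.$$

Therefore

$$\|u\|^2\le\frac{2\chi W}\rho,\quad \|(2I-\mathcal L)\delta u\|^2\le\frac{4W}\rho,\quad \|h\|^2\le4RKW,\quad \|e\|^2\le\frac{2W}c. \tag{10}$$

*Step 2: extension to infinite time.* For $r>T$, define $(x^r,y^r)$ by (4) and the rule $\delta g^r=-R\,\delta x^r$. This is possible because eliminating $y^r$ leaves a linear system for $\delta x^r$ with the positive definite matrix $RI+G+B_{\rm d}^\top(2\rho D)^{-1}B_{\rm d}$. Relation (5) persists, since its difference is the sum of the blocks of (4).

By (7),

$$R\sum_{r>T}\|\delta x^r\|^2\le W^T\le W^S+\frac1{2R}\sum_{r=S+1}^T\big(R^2\|\delta x^r\|^2+\|\delta g^r\|^2\big).$$

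So the extension at most triples the bracket in (8). It suffices to prove (8) for the extended sequences with $T=\infty$.

*Step 3: generating functions.* Write $\hat a(w)=\sum_{j\ge0}a^{S+1+j}w^j$ and $\theta=1-w$, so that $\widehat{\delta a}=\theta\hat a-a^S$. All generating functions here are rational, because the extension obeys a linear recursion with constant coefficients.

The functions $X=\widehat{\delta x}$ and $\Gamma=\widehat{\delta g}$ have square-summable coefficients, so they have no pole in $|w|\le1$. Moreover,

$$\theta\,\Pi\hat g=\Pi\Gamma+\Pi g^S,\qquad \theta\hat e=(I-\Pi)X+e^S. \tag{11}$$

Thus $w=1$ is the only possible pole of $\Pi\hat g$ and $\hat e$ in that disc.

Put $\Omega=\sqrt{RKW^S}$. We claim that at all but finitely many points of $|w|=1$,

$$\|\Pi\hat g\|+R\|\hat e\|\le4K\big(\|\Gamma\|+R\|X\|\big)+8\,\Omega\min\{K,|\theta|^{-1}\}. \tag{12}$$

For $|\theta|\ge1/K$, this follows from (10) and (11).

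For $|\theta|<1/K$, let $P$ be the orthogonal projector onto $\mathrm{range}\,\mathcal L$. Equation (4) gives

$$\big(\mathcal L+\theta^2(2I-\mathcal L)\big)\hat u=\rho^{-1}PD^{-1/2}B_{\rm d}X+(2I-\mathcal L)(\theta u^S+\delta u^S).$$

Since $2|\theta|^2\le1/(2\chi)$, the matrix on the left has an inverse of norm at most $2\chi$ on $\mathrm{range}\,\mathcal L$. Using (10), $2b^2\chi/\rho=RK$ and $2\sqrt\chi\le K$, we obtain

$$\|\hat h\|\le b\|\hat u\|+RK\|X\|\le2RK\|X\|+3K\Omega .$$

By (9), $\|\Pi\hat g\|\le\|\hat h\|$ and

$$R\|\hat e\|\le K\|\Gamma-\theta\hat h+h^S\|\le K\|\Gamma\|+\|\hat h\|+2K\Omega .$$

This proves (12).

The right side of (12) is bounded, so there is no pole at $w=1$. The mean of $\min\{K,|\theta|^{-1}\}^2$ over the circle is $O(K)$. Parseval's identity now gives (8), with the term $r=S$ covered by (10). ∎

For a trajectory on $[S,T]$, define

$$\mathcal D_{S,T}=\sum_{r=S+1}^T\Big(\ell\|\delta x^r\|^2+\frac1\gamma\|\delta v^r\|^2+Q^r\Big),$$

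$$\mathcal J_{S,T}=\sum_{r=S+1}^T\Big(\langle\delta v^r+\eta v^{r-1},\delta x^r\rangle-2\ell\|\delta x^r\|^2+\frac1{8\gamma}\|\delta v^r\|^2\Big).$$

**Lemma 2.** *If $A$ is a sufficiently large absolute constant, then $\eta<1$ and every trajectory satisfies*

$$\mathcal J_{S,T}\ge\frac1{16}\mathcal D_{S,T}+\frac12E^T-2E^S-\frac\eta{4\gamma}\big(\|v^S\|^2+\|v^T\|^2\big), \tag{13}$$

$$\sum_{r=S}^{T-1}\big(\|\Pi v^r\|^2+\ell\gamma\|e^r\|^2\big)\le\frac{C\mu}\eta\big(E^S+\mathcal D_{S,T}\big). \tag{14}$$

**Proof:** The three terms of (1) give $\Lambda\ge\ell/\beta$, $\Lambda\ge K\sqrt{\ell\gamma}/2$ and $\Lambda\ge\beta\ell K^2/4$. Since $c=A\Lambda/K^2$, it follows that

$$\frac\ell p\le\frac1{A^2},\quad \eta K\le\frac{16}{A^2},\quad \eta RK=\frac{8\ell}A,\quad \frac{\eta\gamma}c\le\frac{32}{A^3},\quad \frac{\eta p}c\le\frac{32}A,\quad \eta\sqrt{\frac\mu c}\le\frac{16}{A^{3/2}}. \tag{15}$$

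For $A\ge4$ we also have $\eta<1$ and $R^2\ge\ell\gamma$.

Below, unmarked sums run over $S<r\le T$, and $\mathcal D=\mathcal D_{S,T}$. As $\delta g=\delta v-p\,\delta\xi$, (15) yields

$$Z:=\frac{\eta K}R\Big[RW^S+\sum\big(R^2\|\delta x^r\|^2+\|\delta g^r\|^2\big)\Big]\le\frac CA(E^S+\mathcal D). \tag{16}$$

By (6), $p\xi^{r-1}=\mu(\delta x^r-\delta\xi^r)$. Also $(I-\Pi)\delta x^r=\delta e^r$. Summation by parts gives

$$\begin{aligned}
\eta\sum\langle v^{r-1},\delta x^r\rangle={}&8\ell\sum\langle\delta x^r-\delta\xi^r,\delta x^r\rangle\\
&+\eta\sum\big(\langle\Pi g^{r-1},\delta x^r\rangle-\langle\delta g^r,e^r\rangle\big)\\
&+\eta\langle g^T,e^T\rangle-\eta\langle g^S,e^S\rangle .
\end{aligned}$$

We bound the three lines in turn.

- The first is at least $7\ell\sum\|\delta x^r\|^2-16\ell\sum\|\delta\xi^r\|^2$. The subtracted term is at most $32\mathcal D/A^2$.
- The second has absolute value at most $CZ$, by the Cauchy–Schwarz inequality and (8).
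- For the third, $p\|\xi\|\le\sqrt{2\mu E}$, $\|e\|\le\sqrt{2E/c}$ and (15) give

$$\eta|\langle g,e\rangle|\le\eta(\|v\|+p\|\xi\|)\|e\|\le\frac\eta{4\gamma}\|v\|^2+\frac CAE .$$

These constants $C$ are independent of $A$. Choose $A$ so large that the terms carrying a negative power of $A$ total at most $\frac1{16}\mathcal D+\frac12(E^S+E^T)$. Adding the summed second relation of (7), we get

$$\mathcal J_{S,T}\ge\sum\Big(5\ell\|\delta x^r\|^2+\frac{\|\delta v^r\|^2}{8\gamma}+Q^r\Big)-\frac{\mathcal D}{16}+\frac{E^T}2-\frac{3E^S}2-\frac{\eta(\|v^S\|^2+\|v^T\|^2)}{4\gamma}.$$

The sum is at least $\mathcal D/8$, which proves (13).

For (14), the left side of (8) is at most $C(RK/\eta)Z$, and $RK\le\mu$. Moreover,

$$\sum\|p\xi^{r-1}\|^2\le\frac{16\mu\ell}\eta\sum\big(\|\delta x^r\|^2+\|\delta\xi^r\|^2\big)\le\frac{C\mu}\eta\mathcal D .$$

Now use $v=p\xi+g$, $R^2\ge\ell\gamma$ and (16). ∎

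From now on $A$ is fixed, so $\mu=\Theta(\Lambda)$.

### 4.3 Proof of Theorem 1(a)

Apply the standard inequality for convex functions with Lipschitz gradient [14, Theorem 2.1.5] to $f+\frac\ell2\|\cdot\|^2$. With $a=\nabla f(x')-\nabla f(x)$, it reads

$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle-\frac\ell2\|x'-x\|^2+\frac{\|a+\ell(x'-x)\|^2}{2(\gamma+\ell)}.$$

By the Cauchy–Schwarz inequality,

$$\frac{\|a+\ell(x'-x)\|^2}{\gamma+\ell}+\ell\|x'-x\|^2\ge\frac{\|a\|^2}{\gamma+2\ell}.$$

Hence

$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle-\ell\|x'-x\|^2+\frac1{6\gamma}\|\nabla f(x')-\nabla f(x)\|^2. \tag{17}$$

Let $1\le S<T$. Take (17) at $(x,x')=(x^r,x^{r-1})$, and add $1-\eta$ times (17) with the two points exchanged. This gives

$$\langle\delta v^r+\eta v^{r-1},\delta x^r\rangle\le-\eta\,\delta\phi^r+2\ell\|\delta x^r\|^2-\frac1{6\gamma}\|\delta v^r\|^2 .$$

Thus $\mathcal J_{S,T}\le\eta(\phi^S-\phi^T)$. Smoothness and lower boundedness give $\|v^r\|^2\le2\gamma\phi^r$, so (13) yields

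$$\frac1{16}\mathcal D_{S,T}+\frac\eta2\Phi^T\le2\eta\,\Phi^S .$$

Insert this in (14) and let $T\to\infty$:

$$\sum_{r\ge S}\mathcal R(x^r)\le C\Lambda\,\Phi^S\qquad(S\ge1). \tag{18}$$

Taking $S=1$ proves (a). ∎

### 4.4 Proof of Theorem 1(b)

The first step can make $\Phi^1$ much larger than $\Delta$. To remove this loss, we apply Lemma 2 to a running average of the iterates. The average is used only in the analysis.

For a sequence that is constant on $r\le0$, put $\bar a^r=a^0$ for $r\le0$, and

$$\bar a^r=(1-\eta)\bar a^{r-1}+\eta a^r,\qquad \tilde a^r=a^r-\bar a^{r-1}=\delta\bar a^r/\eta .$$

Relations (4)–(6) are affine and time-invariant, so $(\bar x,\bar y,\bar\xi)$ is a trajectory on $[0,T]$. Write $\bar E,\bar Q,\bar{\mathcal D},\bar{\mathcal J}$ for its quadratic quantities. Then $\bar E^0=0$, $\bar v^0=0$ and $\delta\bar v^r+\eta\bar v^{r-1}=\eta v^r$.

Set $\phi^r=2\Delta$ for $r\le0$, and recall that $v^0=0$. For $0\le j<r$,

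$$\phi^j\ge\phi^r+\langle v^r,x^r-x^j\rangle-\ell\|x^r-x^j\|^2+\frac1{8\gamma}\|v^r-v^j\|^2. \tag{19}$$

For $j\ge1$ this follows from (17). For $j=0$, use in addition $\|\nabla f(x^0)\|^2\le2\gamma\Delta$ and $\frac18\|a\|^2\le\frac16\|a-a'\|^2+\frac12\|a'\|^2$.

Average (19) over $j$ with the weights that define $\bar x^{r-1}$. Let $\mathrm{Var}^{r-1}$ be the variance of $x^j$ under these weights. By Jensen's inequality,

$$\langle v^r,\tilde x^r\rangle\le-\frac{\delta\bar\phi^r}\eta+\ell\big(\|\tilde x^r\|^2+\mathrm{Var}^{r-1}\big)-\frac1{8\gamma}\|\tilde v^r\|^2 .$$

We have $\mathrm{Var}^0=0$ and $\mathrm{Var}^r=(1-\eta)\mathrm{Var}^{r-1}+\eta(1-\eta)\|\tilde x^r\|^2$. Hence $\sum_{r=1}^T\mathrm{Var}^{r-1}\le\sum_{r=1}^T\|\tilde x^r\|^2$, and

$$\eta^2\sum_{r=1}^T\Big(\langle v^r,\tilde x^r\rangle-2\ell\|\tilde x^r\|^2+\frac1{8\gamma}\|\tilde v^r\|^2\Big)\le\eta\,(2\Delta-\bar\phi^T). \tag{20}$$

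The left side is $\bar{\mathcal J}_{0,T}$. Jensen's inequality also gives $\|\bar v^T\|^2\le2\gamma\bar\phi^T$. So (13) shows that for every $T$,

$$\frac1{16}\bar{\mathcal D}_{0,T}+\frac12\bar E^T+\frac\eta2\bar\phi^T\le2\eta\Delta. \tag{21}$$

We return to the iterates through the identity $a^r=\bar a^{r-1}+\delta\bar a^r/\eta$. Applying it to $v$ and $e$, and using (14) and (21), we get

$$\sum_{r\ge1}\big(\|\Pi v^r\|^2+\ell\gamma\|e^r\|^2\big)\le C\Big(\frac\mu\eta+\frac\gamma{\eta^2}\Big)\eta\Delta\le C\frac\gamma\ell\Lambda\Delta. \tag{22}$$

This is the second bound in (b).

The same identity gives

$$E^r\le2\bar E^{r-1}+2\eta^{-2}\bar Q^r,\qquad \phi^r=\bar\phi^{r-1}+\delta\bar\phi^r/\eta.$$

With $T_0=\lceil\eta^{-2}\rceil$, (21) therefore yields

$$\frac1{T_0}\sum_{r=1}^{T_0}\Phi^r\le C\Delta\Big(1+\frac1{T_0\eta^2}\Big)\le C\Delta .$$

So $\Phi^S\le C\Delta$ for some $1\le S\le T_0$, and (18) gives the first bound. ∎

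## 5 Conclusions

We have determined the worst-case complexity of PDC for every smoothing step size, up to absolute constants. PDC converges without smoothing, while suitable smoothing makes it an optimal span method with no inner loop.

The constants are not optimized, and the tuning uses the global quantities $b$, $\kappa$ and $\chi$. Theorem 2 concerns parameters that depend on neither $r$ nor $\epsilon$, and Theorem 3 is a worst case over graphs. Adaptive tuning and non-smooth costs are not covered.

## Appendix A: Proof of Theorem 2

Take

$$B_i=\sqrt{d_i}\,B_0,\qquad B_0=\begin{pmatrix}1&0&0\\0&0&\sqrt\kappa\end{pmatrix},$$

so that $\sigma=1$ and $b^2=\kappa$. Let $\psi\in\mathbb R^N$ be a unit eigenvector of the normalized Laplacian, with eigenvalue $\lambda$. Given $\varphi:\mathbb R^3\to\mathbb R$ satisfying Assumption 2, put $f_i(x_i)=\psi_i^2\varphi(x_i/\psi_i)$, or $f_i=0$ if $\psi_i=0$.

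The updates (2) preserve the form

$$x_i=\psi_i\mathsf x,\qquad z_i=\psi_i\mathsf z,\qquad y_i=\psi_i\mathsf y/\sqrt{d_i},\qquad s_i=\sqrt{d_i}\,\psi_i\mathsf s.$$

They reduce to the smoothing step for $\mathsf z$ together with

$$\begin{aligned}
-\nabla\varphi(\mathsf x^r)&=p(\mathsf x^r-\mathsf z^{r-1})+B_0^\top\mathsf y^r,\\
2\rho\,\mathsf y^r&=B_0\mathsf x^r-\mathsf s^r+\rho(2-\lambda)\mathsf y^{r-1},\qquad \delta\mathsf s^r=\alpha\lambda\,\mathsf y^{r-1}.
\end{aligned}\tag{23}$$

If $\lambda>0$, then $x$ is feasible and $\mathcal R(x)=\|\nabla\varphi(\mathsf x)\|^2$. If $\lambda=0$, then $\mathrm{dist}(x,\mathcal F)\ge|\mathsf x_1|$. Write $\mu=p/\beta$, $c=1/(2\rho)$, $\theta=1-w$ and $a=1-(1-\beta)w$.

**Step 1: a large $\rho$ permits oscillation.** Let $\nu=c/\beta$. We claim that

$$\nu>\max\{\ell,\ \ell\gamma/(5p)\}. \tag{24}$$

Take $\lambda=0$, use only the first two coordinates, and let $\varphi=\frac12\mathsf x^\top H\mathsf x$ near the origin. For $|w|=1$ and $w\neq\pm1$, the system (23) has a solution $\mathsf x^r=\mathrm{Re}(w^{-r}X)$ of small amplitude whenever

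$$\big(H+(p\theta/a)I+(c/\theta)e_1e_1^\top\big)X=0. \tag{25}$$

Here $e_1$ is the first coordinate vector.

If $-\ell I\preceq H\preceq\gamma I$, then $\varphi$ extends to a function satisfying Assumption 2. Indeed, along each eigenvector with a negative eigenvalue, replace $t^2/2$ by a bounded function with $1$-Lipschitz derivative that agrees with it near zero. A solution of (25) with such an $H$ and $X_1\ne0$ therefore contradicts convergence.

On the unit circle, $|\theta/a|$ varies continuously from $0$ at $w=1$ to $2/(2-\beta)>1$ at $w=-1$. So $t=p|\theta/a|^2$ can take any value in $(0,p]$ with $w\ne\pm1$. From $a/\theta=1-\beta+\beta/\theta$ and $\mathrm{Re}(1/\theta)=\frac12$, there is a real $\tau$ with

$$p\theta/a=t(1-\beta/2)+i\tau,\qquad c/\theta=c/2-i\nu\tau/t,\qquad \tau^2\le pt .$$

If $\nu\le\ell$, take $t=\nu$, $H=-\nu e_1e_1^\top$ and $X$ parallel to $e_1$. These satisfy (25).

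If $\ell<\nu\le\ell\gamma/(5p)$, take $t=\ell/4$, $k=\nu/t-1>3$, and

$$H=H'-t\Big(1-\frac\beta2\Big)I-\frac c2e_1e_1^\top,\qquad H'=\begin{pmatrix}kp&\sqrt{k(p^2+\tau^2)}\\ \sqrt{k(p^2+\tau^2)}&p\end{pmatrix}.$$

The matrix in (25) is then $H'+i\tau\,\mathrm{diag}(-k,1)$. It is singular and its second column is nonzero, so it has a null vector with $X_1\neq0$.

It remains to check the curvature. Since $c/2\le\nu/2\le k\ell/4$,

$$H+\ell I\succeq H'+\mathrm{diag}(-k\ell/4,\ 3\ell/4).$$

The right side has a positive diagonal and determinant $k(p\ell/2-3\ell^2/16-\tau^2)>0$. Thus $H\succeq-\ell I$. Consequently,

$$\lambda_{\max}(H)\le\mathrm{tr}\,H+\ell\le(k+1)p+\ell\le5\nu p/\ell\le\gamma .$$

This proves (24). It follows that $\nu\ge\ell(\gamma+p)/(6p)$, that is,

$$\rho\le\frac{3\mu}{\ell(\gamma+p)}. \tag{26}$$

**Step 2: a large $\alpha$ causes divergence.** Start at zero with $\varphi=\frac h2\mathsf x_j^2-\varrho\,\mathsf x_j$, where $j\in\{1,3\}$ and $\varrho>0$. Put $\kappa_1=1$, $\kappa_3=\kappa$ and

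$$P_\lambda(w)=\rho\theta\big(2-(2-\lambda)w\big)+\alpha\lambda w.$$

Then (23) gives

$$\sum_{r\ge1}\mathsf x_j^rw^{r-1}=\frac{\varrho\,aP_\lambda}{\theta\,\big[(ha+p\theta)P_\lambda+\kappa_j\theta a\big]}. \tag{27}$$

Take $j=1$, $h=\gamma$ and the largest eigenvalue $\lambda_N>1$. The bracket is positive at $w=0$. A zero of it in $(-1,0)$ cannot be a zero of $aP_\lambda$, so it would make $\mathsf x^r$ and $\mathcal R(x^r)$ unbounded. Hence the bracket is nonnegative at $w=-1$. With $p'=2p/(2-\beta)\ge p$, this says

$$P_{\lambda_N}(-1)=8\rho-(2\rho+\alpha)\lambda_N\ge-\frac2{\gamma+p'}. \tag{28}$$

Together with (26) and $\mu>\ell$, we get

$$\alpha\le\frac{26\mu}{\ell(\gamma+p)}. \tag{29}$$

**Step 3: the remaining parameters are slow.** Take $j=3$, $h=0$ and $\lambda=1/\chi$. The denominator in (27) becomes $\theta^2F$, where $F=pP_\lambda+\kappa a$ has degree at most two.

We have $F(1)>0$. Since $P_\lambda(-1)\ge P_{\lambda_N}(-1)$, (28) gives $F(-1)>0$. Also, $F(0)=2p\rho+\kappa$ exceeds the coefficient $p\rho(2-\lambda)\ge0$ of $w^2$. The last fact allows at most one root in $|w|\le1$. Such a root would be real and simple, which $F(\pm1)>0$ excludes. Therefore

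$$\mathsf x_3^r=\varrho\,\big(r/\mu_*+O(1)\big),\qquad \mu_*=\mu+\kappa\chi/\alpha,$$

where the $O(1)$ term is bounded independently of $r$ and $\varrho$. By (29), $\mu>\ell/\beta$ and the arithmetic–geometric mean inequality,

$$\mu_*\ge\mu+\frac{\ell\gamma\kappa\chi}{26\mu}+\frac{\beta\ell\kappa\chi}{26}\ge\frac{\Lambda(\beta)}{26}.$$

Finally, set $\varrho=\sqrt{2\epsilon}$ and

$$\varphi(\mathsf x)=-\varrho\,\mathsf x_3+\frac\gamma2\Big(\mathsf x_3-\frac\Delta{2\varrho}\Big)_+^2 .$$

Its initial gap is $\Delta/2+\epsilon/\gamma\le\Delta$ for small $\epsilon$. The iterates agree with those for the linear cost as long as the latter satisfy $\mathsf x_3^r\le\Delta/(2\varrho)$. For small $\epsilon$, this covers all $r\le\mu_*\Delta/(5\epsilon)$. The averages $\mathsf z^r$ stay in the same half-space, where $\mathcal R=2\epsilon$. ∎

## Appendix B: Proof of Theorem 3

**The instance.** Join two hubs by a path with $m$ edges, and attach $m$ leaves to each hub. Then $V=6m$. The bound $\chi\le V\cdot\text{diameter}$ [15, Lemma 1.9] gives $\chi\le18m^2$.

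The variables are blocks $u^{(1)},\dots,u^{(3k)}\in\mathbb R^J$, constrained by $u^{(s)}-u^{(s+1)}=0$. One hub owns the odd blocks and the other owns the even blocks. All other agents have $f_i=0$ and $B_i=0$, and dummy variables equalize the dimensions. At each hub, $B_i^\top B_i$ is diagonal with entries at most $2$. Since $\sigma_{\min}(B)=2\sin\frac\pi{6k}\ge\frac2{3k}$, we have $\kappa\le27k^2$.

Let $h=\sqrt{\ell/\gamma}$. Define $U$ by $U'(t)=\max\{-|t|,t-1\}$ and $U(1)=0$. Then $U\ge0$, $U(0)=\frac14$, and $U'(t)=-|t|$ for $t\le\frac12$. With $u_0=1$, put

$$H_{\rm odd}(u)=\frac12\sum_{j\text{ odd}}(u_j-u_{j-1})^2+3h^2\sum_{j=1}^JU(u_j),$$

and define $H_{\rm even}$ in the same way with even $j$, always for $1\le j\le J$. For a scale $a>0$ to be chosen, set

$$F(x)=\sum_{s\le k}H_{\rm odd}(u^{(s)})+\sum_{s>2k}H_{\rm even}(u^{(s)}),\qquad f(x)=\frac{\gamma a^2}5F(x/a).$$

The curvature of $F$ lies in $[-3h^2,5]$, so Assumption 2 holds. Also,

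$$f(0)-\underline f\le\tfrac12\gamma a^2k(1+h^2J).$$

**Information travels slowly.** We have $U'(0)=0$, and $B_i^\top B_i$ is diagonal. So gradients and local solves act separately on the linked coordinate pairs of each block. A pair with zero input stays zero, except for the link to $u_0$.

Coordinate $j+1$ can therefore first become nonzero only in the outer third of the blocks that carries its parity, and only after coordinate $j$ has reached that third. Until then, coordinate $j$ originates only in the opposite third. It must cross at least $k$ constraints, and each crossing requires a message between the hubs. Hence coordinate $J$ vanishes in every block until $(J-1)km$ rounds have passed.

**The residual stays large.** Suppose that coordinate $J$ of $x$ vanishes in every block. The projection $x^\circ$ of $x$ onto $\mathcal F$ has all blocks equal to some $u$ with $u_J=0$. Let $j_0\ge0$ be the last index with $u_{j_0}\ge\frac12$. Put $\Psi(t)=t/(1+t^2)$ and $\psi_j=\Psi(h(j-j_0)_+)$.

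Since $\Psi(t)=\mathrm{Re}\,(t+i)^{-1}$, for $t\ge0$ we have

$$|\Psi(t+h)-2\Psi(t)+\Psi(t-h)|=\frac{2h^2\Psi(t)\,|t^2-3-h^2|}{(1+(t-h)^2)(1+(t+h)^2)}\le6h^2\Psi(t).$$

Summation by parts, with $u_J=0$ and $U'(u_j)=-|u_j|$ for $j>j_0$, gives

$$\langle\nabla(H_{\rm odd}+H_{\rm even})(u),\psi\rangle\le-u_{j_0}\psi_{j_0+1}\le-h/4 .$$

Moreover, $\|\psi\|^2\le C/h$ and $\sum_j(\psi_j-\psi_{j-1})^2\le h\int_0^\infty\Psi'^2\le Ch$.

Let $\psi^\circ\in\ker B$ repeat $\psi$ in every block. The last two bounds give

$$\|\psi^\circ\|\le C\sqrt{k/h},\qquad |\langle\nabla F(x)-\nabla F(x^\circ),\psi^\circ\rangle|\le C\sqrt{kh}\,\|x-x^\circ\| .$$

Consequently,

$$kh/4\le C\sqrt{k/h}\,\big(\|\Pi\nabla F(x)\|+h\|x-x^\circ\|\big).$$

After rescaling, $\mathcal R(ax)\ge c_0\gamma^2a^2kh^3$ for an absolute constant $c_0>0$.

Choose $a$ so that this bound equals $2\epsilon$, and take $J=\lfloor c_0\gamma h\Delta/(2\epsilon)\rfloor$. If $\epsilon\le c_0\gamma h^3\Delta/8$, then $J\ge4$ and

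$$f(0)-\underline f\le\frac{\epsilon}{c_0\gamma}\big(h^{-3}+J/h\big)\le\Delta .$$

Since $\gamma h=\sqrt{\ell\gamma}$, the bound of $(J-1)km$ rounds proves the theorem. ∎

## Appendix C: Proof of Theorem 4

Take $G=\frac1{2\rho}(b^2I-B_{\rm d}^\top D^{-1}B_{\rm d})$, which satisfies $0\preceq G\preceq RK\,I$. With this $G$, the IPDC update is exactly $v^r=-\nabla f(x^{r-1})$, and (4)–(6) are unchanged. We use Lemma 2, and the quantities $\eta$, $\mathcal D$ and $\mathcal J$, with $\ell$ and $\gamma$ replaced by $4\gamma$.

Put $v_*^r=-\nabla f(x^r)$ for $r\ge1$ and $v_*^r=0$ for $r\le0$. Let $\varepsilon=v-v_*$, and let $\|\cdot\|_T$ be the $\ell_2$ norm over $1\le r\le T$. We have $\|\varepsilon^r\|\le\gamma\|\delta x^r\|$ and $\delta x^r=\tilde x^r-(1-\eta)\tilde x^{r-1}$. Therefore

$$\|\varepsilon\|_T\le2\gamma\|\tilde x\|_T,\qquad \|\tilde\varepsilon\|_T\le2\|\varepsilon\|_T,\qquad \|\bar\varepsilon^T\|^2\le\eta\|\varepsilon\|_T^2 .$$

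The proof of (20) used only (17) and the initial gap. So (20) holds for $v_*$ with $\ell=\gamma$, and $\|\bar v_*^T\|^2\le2\gamma\bar\phi^T$.

Substitute $v_*=v-\varepsilon$ and use $\|a-a'\|^2\ge\frac12\|a\|^2-\|a'\|^2$. Each of the three error terms is at most $2\gamma\eta^2\|\tilde x\|_T^2$, so

$$\eta^2\sum_{r=1}^T\Big(\langle v^r,\tilde x^r\rangle-8\gamma\|\tilde x^r\|^2+\frac{\|\tilde v^r\|^2}{16\gamma}\Big)\le2\eta\Delta-\frac\eta{4\gamma}\|\bar v^T\|^2 .$$

The left side is at least $\bar{\mathcal J}_{0,T}$. Hence (13) gives $\bar{\mathcal D}_{0,T}\le32\eta\Delta$. As in (22),

$$\sum_{r\ge1}\big(\|\Pi v^r\|^2+\gamma^2\|e^r\|^2\big)\le C\mu\Delta .$$

Also $\sum_r\|\varepsilon^r\|^2\le C\gamma\Delta/\eta\le C\mu\Delta$. Finally, $\mu\le C\gamma(1/\beta+\beta\kappa\chi)$, which proves the theorem. ∎
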